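# A regularized Jacobi method with the Chebyshev ratio for singular and degenerate augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

## Abstract

Kallio, Ruszczyński and Salo minimize the augmented Lagrangian of a sparse linear program by parallel Jacobi sweeps. They bound the asymptotic convergence ratio by $(1-\mu^*\lambda/\theta)^2$, where $\mu^*<2/3$, $\lambda$ is the least nonzero eigenvalue associated with the column submatrices, and $\theta$ measures sparsity. We let each primal update start from the last but one iterate. With its parameter set to $\lambda/\theta$, the new method has optimality gap $O(\nu^2q^\nu)$ after $\nu$ sweeps, where $q=(\sqrt\theta-\sqrt\lambda)^2/(\sqrt\theta+\sqrt\lambda)^2$. A minimizer must exist, but no rank condition, uniqueness or strict complementarity is needed. The constant depends on $\lambda/\theta$ and on the initial error relative to the smallest nonzero optimal reduced cost, but not on the dimensions. A restarted version attains the same ratio, up to a subexponential factor, without knowing $\lambda$. For every even number $N$ of nonzeros per row and $\lambda/\theta<1/N$, no method built from sweeps, linear combinations, diagonal scalings and projections has a dimension-independent estimate with a smaller ratio.

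**Keywords:** Linear Programming, Augmented Lagrangians, Parallel Computing, Chebyshev Acceleration.

## 1. Introduction

This paper studies how fast parallel iterations can solve the subproblems of the multiplier method for the linear program

$$\min c^Tx,\qquad Ax=b,\qquad l\le x\le u, \tag{1.1}$$

where $A$ is a sparse $m\times n$ matrix. For fixed multipliers $\pi$ and a penalty $\rho>0$, the subproblem is

$$\min_{x\in X}\ \Lambda(x)=c^Tx+\pi^T(b-Ax)+\frac\rho2\|b-Ax\|^2,\qquad X=\{x:\ l\le x\le u\}. \tag{1.2}$$

Let $M_i$ be the number of nonzeros in row $i$, and put

$$D_j=\sum_iM_ia_{ij}^2,\qquad \theta=\max_jD_j .$$

Let $\lambda$ be the least nonzero eigenvalue of $BB^T$ over all column submatrices $B$ of $A$. The main theorem of Kallio, Ruszczyński and Salo [9, Theorem 2] concerns their Regularized Jacobi Method for (1.2). It shows that each sweep eventually multiplies the optimality gap by at most $(1-\mu^*\lambda/\theta)^2$, where $\mu^*<2/3$ is determined by the stepsize. We replace this ratio by

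$$\left(\frac{\sqrt\theta-\sqrt\lambda}{\sqrt\theta+\sqrt\lambda}\right)^2, \tag{1.3}$$

under the same assumptions on the problem and with the same matrix products per iteration. Our estimates bound the gap by an essentially geometric sequence. They do not assert a decrease at every sweep.

The ratio (1.3) is familiar from Chebyshev acceleration of positive definite linear systems. Problem (1.2) has bounds, and its Hessian is singular whenever $n>m$. The objective then grows only with the distance to the nearest solution, and that solution changes from one iteration to the next. The best earlier exponent that we know for this situation is $(\frac12+o(1))\sqrt{\lambda/\theta}$ per sweep, for small $\lambda/\theta$ [1]. The exponent of (1.3) is $(4+o(1))\sqrt{\lambda/\theta}$.

After the preliminaries, the method is stated in Section 3. In Section 4 we derive an energy inequality that holds for all solutions at once and uses no lower bound on the curvature. This lets us choose the reference solution after the iterations have been carried out, which gives the ratio (1.3) in Section 5.

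Section 6 removes the need to know $\lambda$. Section 7 proves a matching lower bound and compares the result with earlier rates. As in [9], the rates concern one subproblem (1.2). No numerical experiments are reported.

## 2. Preliminaries

Throughout, the solution set $\hat X$ of (1.2) is assumed nonempty. The bounds may be infinite. We assume that $A$ has no zero column and, as in [9], no singleton row. Hence $D_j\ge2\|A_j\|^2$ for every column $A_j$, and $\lambda/\theta\le1/2$. We write

$$\bar c(x)=\nabla\Lambda(x),\qquad \Delta(x)=\Lambda(x)-\min_X\Lambda .$$

Two facts from [9] will be used. The first is the Schwarz inequality applied to each row. The second follows by expanding $\Lambda$ at a solution.

**Proposition 1.** *For every $v\in R^n$ we have $\|Av\|^2\le\sum_jD_jv_j^2$.*

**Proposition 2.** *The vectors $A\hat x$ and $\hat c=\bar c(\hat x)$ are the same for all $\hat x\in\hat X$. We have $\hat x_j=l_j$ if $\hat c_j>0$, and $\hat x_j=u_j$ if $\hat c_j<0$. For $x\in X$,*

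$$\Delta(x)=\frac\rho2\|A(x-\hat x)\|^2+g(x),\qquad g(x)=\hat c^T(x-\hat x)\ge0. \tag{2.1}$$

The face $F=\{x\in X:g(x)=0\}$ is the box obtained by fixing the variables with $\hat c_j\ne0$. Thus $\hat X=\{x\in F:Ax=A\hat x\}$.

Let $D$ be the diagonal matrix with entries $D_j$. The substitution

$$x\to(\rho D)^{1/2}x,\quad A\to AD^{-1/2},\quad b\to\rho^{1/2}b,\quad c\to(\rho D)^{-1/2}c,\quad \pi\to\rho^{-1/2}\pi,$$

with the bounds rescaled accordingly, leaves the values of $\Lambda$ unchanged. It produces a problem with $\rho=1$ and $D=I$, and the methods below are invariant under it. We therefore carry out the analysis in these *normalized variables*, while $\lambda$ and $\theta$ always refer to the original matrix. By Proposition 1,

$$H=A^TA\quad\text{satisfies}\quad0\preceq H\preceq I.$$

In normalized variables, let $d(x)$ be the Euclidean distance from $x$ to $\hat X$. Let $\delta$ be the smallest nonzero $|\hat c_j|$, with $\delta=\infty$ if $\hat c=0$. Let $\Pi$ be the projector onto the coordinates with $\hat c_j\neq0$. The vector $\Pi(x-\hat x)$ does not depend on $\hat x\in\hat X$, and for $x\in X$ we have $\|\Pi(x-\hat x)\|\le g(x)/\delta$.

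Finally, for $\sigma\in(0,1)$ define

$$\mu=\frac2{1+\sigma},\qquad t=\frac{1+\sigma}{1-\sigma}=\cosh\phi,\qquad \phi=\ln\frac{1+\sqrt\sigma}{1-\sqrt\sigma}.$$

The Chebyshev polynomials take at $t$ the values $T_\nu=\cosh\nu\phi$ and $U_\nu=\sinh((\nu+1)\phi)/\sinh\phi$. Here $U_{-1}=0$ and $U_0=1$. The addition formulae give

$$T_{\nu+1}=tU_\nu-U_{\nu-1},\qquad U_{\nu+1}=tU_\nu+T_{\nu+1}, \tag{2.2}$$

$$U_\nu T_\nu-U_{\nu-1}T_{\nu+1}=1,\qquad T_{\nu+1}^2=1+(t^2-1)U_\nu^2. \tag{2.3}$$

We also have $T_\nu\ge\frac12e^{\nu\phi}$, $U_\nu\ge e^{\nu\phi}$ and $T_{\nu+1}\le2tT_\nu$ for $\nu\ge0$.

## 3. Outline of the method

As in [9], every column computes a projected target and then moves part of the way towards it. The difference is that the move starts from $x^{\nu-1}$ instead of $x^\nu$. We state the method in the original variables. Square brackets denote projection onto the bounds.

**The Leapfrog Jacobi Method**

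**Initialization.** Choose $\sigma\in(0,1)$ and $x^0\in X$. Set $x^{-1}=x^0$, $\gamma_0=1$ and $\nu=0$.

**Dual Phase.** Compute the prices $p^\nu=\pi+\rho(b-Ax^\nu)$.

**Primal Phase.** Compute $\bar c^\nu=c-A^Tp^\nu$ and $\tau_\nu=2/(1+\gamma_\nu)$. For all $j$ in parallel, set

$$z_j^\nu=x_j^\nu-\frac{\mu\,\bar c_j^\nu}{\rho D_j}, \tag{3.1}$$

$$\xi_j^{\nu+1}=\Big[x_j^{\nu-1}+\gamma_\nu(z_j^\nu-x_j^{\nu-1})\Big]_{l_j}^{u_j}, \tag{3.2}$$

$$x_j^{\nu+1}=x_j^{\nu-1}+\tau_\nu(\xi_j^{\nu+1}-x_j^{\nu-1}). \tag{3.3}$$

**Continuation.** Report $\xi^{\nu+1}$ as the approximate solution. Set $\gamma_{\nu+1}=(1+\gamma_\nu)/(1+\sigma\mu^2\gamma_\nu)$, increase $\nu$ by one and go to the Dual Phase.

Since $\tanh^2\phi=\sigma\mu^2$, induction and (2.2) give

$$\gamma_\nu=\frac{\tanh((\nu+1)\phi)}{\tanh\phi}=\frac{tU_\nu}{T_{\nu+1}},\qquad \tau_\nu=\frac{2T_{\nu+1}}{U_{\nu+1}},\qquad 1-\tau_\nu=\frac{U_{\nu-1}}{U_{\nu+1}}. \tag{3.4}$$

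In particular, $1\le\gamma_\nu\le\sigma^{-1/2}$ and $\sqrt\sigma\le\tau_\nu\le1$, so all iterates lie in $X$. The first iteration is the step of [9, Theorem 2] with parameter $\mu$.

Without bounds, the points $\xi^\nu$ are the iterates of the Chebyshev semi-iterative method [7], whose stationary limit is Polyak's heavy-ball method [14]. For bound-constrained problems, the rates of linear iterations are traditionally recovered after the active set has settled [4, 10]. Such arguments use nondegeneracy, which we do not assume. Carrying a projected sequence together with a feasible average is a device of accelerated gradient methods [2, 15]. The particular choice (3.2)–(3.3) is what preserves the Chebyshev ratio.

## 4. Weak convergence

Put $J=I-\mu H$ and $S=tJ$, so that $\|J\|\le1$. We use the classical energy form of a two-step scheme,

$$Q(v,v')=\|v\|^2+\|v'\|^2-2\langle v,Sv'\rangle .$$

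With the seminorm $|v|=(\|v\|^2-\|Av\|^2)^{1/2}$, it can be written as

$$(1-\sigma)Q(v,v')=\|A(v+v')\|^2-\sigma\|v+v'\|^2+|v-v'|^2. \tag{4.1}$$

Indeed, $\frac12(I-S)=(H-\sigma I)/(1-\sigma)$ and $\frac12(I+S)=(I-H)/(1-\sigma)$. The form $Q$ is indefinite when $H$ is singular.

For a reference solution $\hat x\in\hat X$ define

$$e^\nu=x^\nu-\hat x,\qquad y^\nu=U_\nu e^\nu,\qquad w^\nu=T_\nu(\xi^\nu-\hat x),\qquad E_\nu=Q(y^\nu,y^{\nu-1}).$$

Then $E_0=\|e^0\|^2$, and (3.3)–(3.4) yield

$$y^{\nu+1}=y^{\nu-1}+2w^{\nu+1}. \tag{4.2}$$

**Lemma 1.** *For every $\hat x\in\hat X$ and $\nu\ge0$,*

$$E_{\nu+1}\le E_\nu-4t\mu U_\nu T_{\nu+1}\,g(\xi^{\nu+1}), \tag{4.3}$$

$$\|w^{\nu+1}\|^2+Q(y^{\nu-1}+w^{\nu+1},y^\nu)\le\|e^0\|^2. \tag{4.4}$$

**Proof.** Let $v$ be the point projected in (3.2). We have $z^\nu-\hat x=Je^\nu-\mu\hat c$, so (3.4) and (2.2) give

$$T_{\nu+1}(v-\hat x)=Sy^\nu-y^{\nu-1}-t\mu U_\nu\hat c .$$

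The projection satisfies $\langle\xi^{\nu+1}-v,\xi^{\nu+1}-\hat x\rangle\le0$. Therefore

$$\langle w^{\nu+1},\,w^{\nu+1}+y^{\nu-1}-Sy^\nu\rangle\le-t\mu U_\nu T_{\nu+1}\,g(\xi^{\nu+1}).$$

By (4.2) and the symmetry of $Q$, the left side equals $\frac14(E_{\nu+1}-E_\nu)$. This proves (4.3).

The function $Q(\cdot,y^\nu)$ is quadratic with Hessian $2I$, and $y^{\nu-1}+w^{\nu+1}$ is the midpoint of $y^{\nu-1}$ and $y^{\nu+1}$. Hence the left side of (4.4) equals $\frac12(E_\nu+E_{\nu+1})$, which is at most $E_0$. ∎

From now on we write

$$d_0=d(x^0),\qquad\Gamma=d_0^2+4\Delta(x^0),\qquad \bar\nu=\max\left(1,\left\lceil\frac{8\Gamma}{\sigma^2\delta^2}\right\rceil\right).$$

**Theorem 1.** *For every $\sigma\in(0,1)$ and $x^0\in X$:*

*(a) $\|x^\nu-\hat x\|\le\|x^0-\hat x\|$ and $\|\xi^\nu-\hat x\|\le\|x^0-\hat x\|$ for all $\hat x\in\hat X$ and $\nu\ge1$;*

*(b) $\Delta(x^\nu)\le\Gamma/(\sigma^2\nu)$ and $g(\xi^\nu)\le d_0^2/(2\sqrt\sigma)$ for all $\nu\ge1$;*

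*(c) $\xi^{\nu+1}\in F$ whenever $\nu\ge\bar\nu$ or $d(x^\nu)\le\delta$.*

**Proof.** For $\nu\ge1$ put

$$\Psi_\nu=\|e^\nu\|^2+\|e^{\nu-1}\|^2-2\langle e^\nu,Je^{\nu-1}\rangle=\|e^{\nu-1}-Je^\nu\|^2+\langle e^\nu,(I-J^2)e^\nu\rangle.$$

Since $I-J^2\succeq\mu(2-\mu)H=\sigma\mu^2H\succeq\sigma H$, we have

$$\Psi_\nu\ge\sigma\|Ae^\nu\|^2. \tag{4.5}$$

Let $\eta_\nu=\|e^0\|^2-\|e^\nu\|^2$. By (2.2) and (2.3),

$$E_0-E_\nu=U_\nu T_\nu\eta_\nu-U_{\nu-1}T_{\nu+1}\eta_{\nu-1}-tU_\nu U_{\nu-1}\Psi_\nu .$$

By (4.3), the left side is at least $4t\mu U_{\nu-1}T_\nu g(\xi^\nu)$. Multiplying by $t/(T_\nu T_{\nu+1})$, we get

$$\gamma_\nu\gamma_{\nu-1}\Psi_\nu+4\mu\gamma_{\nu-1}\frac{tT_\nu}{T_{\nu+1}}\,g(\xi^\nu)\le\gamma_\nu\eta_\nu-\gamma_{\nu-1}\eta_{\nu-1}.$$

Summation gives

$$\sum_{k=1}^\nu\big(\Psi_k+2\mu g(\xi^k)\big)\le\gamma_\nu\eta_\nu\le\sigma^{-1/2}\|e^0\|^2. \tag{4.6}$$

Thus $\eta_\nu\ge0$, which is the first inequality of (a). Next,

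$$Q(v,y^\nu)\ge\|y^\nu\|^2-\|Sy^\nu\|^2\ge-(t^2-1)U_\nu^2\|e^0\|^2\quad\text{for every }v.$$

So (4.4) and (2.3) give $\|w^{\nu+1}\|\le T_{\nu+1}\|e^0\|$, and (a) is proved.

Now let $\hat x$ be the solution nearest to $x^0$. The second inequality of (b) follows from (4.6). For the first, consider

$$\Phi_\nu=\Psi_\nu+2\mu\big(g(x^\nu)+g(x^{\nu-1})\big).$$

This is a symmetric function of $x^\nu$ and $x^{\nu-1}$. As a function of $x^{\nu-1}$ it equals $\|x^{\nu-1}-z^\nu\|^2$ plus a constant. For $h=\xi^{\nu+1}-x^{\nu-1}$, the projection in (3.2) gives $\|h\|^2\le\gamma_\nu\langle h,z^\nu-x^{\nu-1}\rangle$. Hence

$$\Phi_{\nu+1}-\Phi_\nu=\tau_\nu^2\|h\|^2-2\tau_\nu\langle h,z^\nu-x^{\nu-1}\rangle\le\tau_\nu\Big(\tau_\nu-\frac2{\gamma_\nu}\Big)\|h\|^2\le0.$$

We have $x^1=\xi^1$, and $g(x^k)\le(1-\sqrt\sigma)g(x^{k-2})+g(\xi^k)$ for $k\ge2$. It follows that

$$\sum_{k\ge0}g(x^k)\le\sigma^{-1/2}\Big(g(x^0)+\sum_{k\ge1}g(\xi^k)\Big).$$

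Together with (4.6), this gives

$$\sum_{k\ge1}\Phi_k\le\frac{2d_0^2}\sigma+\frac{8g(x^0)}{\sqrt\sigma}\le\frac{2\Gamma}\sigma .$$

By monotonicity, $\Phi_\nu\le2\Gamma/(\sigma\nu)$. By (4.5), $\Phi_\nu\ge2\sigma\Delta(x^\nu)$. This proves (b).

For (c), let $\hat c_j>0$; the case $\hat c_j<0$ is symmetric. Since $\gamma_\nu\ge1$ and $x_j^{\nu-1}\ge l_j$, the inequality $z_j^\nu\le l_j$ implies $\xi_j^{\nu+1}=l_j$. Moreover,

$$z_j^\nu-l_j=(Je^\nu)_j-\mu\hat c_j\le(Je^\nu)_j-\mu\delta .$$

If $d(x^\nu)\le\delta$, take $\hat x$ nearest to $x^\nu$. Then $(Je^\nu)_j\le\delta\le\mu\delta$. If $\nu\ge\bar\nu$, then $\Delta(x^\nu)\le\delta^2/8$ by (b), and

$$(Je^\nu)_j\le\frac{g(x^\nu)}\delta+\mu\|Ae^\nu\|\le\frac\delta8+\frac{\mu\delta}2<\mu\delta .$$

In both cases $\xi_j^{\nu+1}=l_j$. ∎

**Remark.** Only the variables with $\hat c_j\ne0$ are identified. The others may reach and leave their bounds infinitely often.

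## 5. Speed of convergence and strong convergence

We call a number $\omega\in(0,1)$ a *growth constant* if, in normalized variables,

$$\|A(x-\hat x)\|^2\ge\omega\,d(x)^2\qquad\text{for all }x\in F. \tag{5.1}$$

The first part of the next lemma is a Hoffman bound [8]. Its proof is the usual sign-conformal argument; compare [3, Lemma 3.5].

**Lemma 2.** *The number $\lambda/\theta$ is a growth constant. For every growth constant $\omega$ and every $x\in X$,*

$$\|A(x-\hat x)\|^2\ge\omega\,d(x)^2-4\,d(x)\,\|\Pi(x-\hat x)\|. \tag{5.2}$$

**Proof.** For the first assertion we use the original variables. Let $x\in F$, let $\hat x$ be the solution nearest to it in the Euclidean norm, and put $e=x-\hat x$. Consider the polyhedron

$$P=\{v:\ Av=Ae,\ \ v_je_j\ge0\text{ for all }j,\ \ v_j=0\text{ if }e_j=0\}.$$

Suppose $P$ had a recession direction $h\ne0$. For small $s>0$, the point $\hat x+sh$ would lie componentwise between $\hat x$ and $x$. It would belong to $\hat X$ and be nearer to $x$, a contradiction.

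Hence $P$ is bounded, and $e$ is a convex combination of its vertices. Each vertex $v$ is supported on linearly independent columns, so $\lambda\|v\|^2\le\|Av\|^2=\|Ae\|^2$. By convexity of the norm,

$$\rho\|Ae\|^2\ge\rho\lambda\|e\|^2\ge\frac\lambda\theta\,\rho\sum_jD_je_j^2\ge\frac\lambda\theta\,d(x)^2 .$$

We return to normalized variables. Let $x\in X$ and $f=\|\Pi(x-\hat x)\|$. Applying (5.1) to $x-\Pi(x-\hat x)\in F$ gives

$$\sqrt\omega\,d(x)\le\|A(x-\hat x)\|+2f .$$

If $\sqrt\omega\,d(x)\ge2f$, we move $2f$ to the left and square to obtain (5.2). Otherwise the right side of (5.2) is nonpositive. ∎

**Theorem 2.** *Let $\omega$ be a growth constant, let $\sigma\in(0,1)$, and define*

$$\epsilon=\left(\frac{\max(\sigma-\omega,0)}{1-\omega}\right)^{1/2},\qquad q=\left(\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\cdot\frac{1+\epsilon}{1-\epsilon}\right)^2<1. \tag{5.3}$$

*(a) There is a constant $C$, depending only on $\sigma$, $\omega$ and $\bar\nu$, such that for every $x^0\in X$ and $\nu\ge1$,*

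$$d(\xi^\nu)\le C\nu\,q^{\nu/2}d_0,\qquad\Delta(\xi^\nu)\le C\nu^2q^\nu d_0^2. \tag{5.4}$$

*For $\sigma=\omega=\lambda/\theta$, the number $q$ equals (1.3).*

*(b) If $\sigma\le\omega$, $x^0\in F$ and $d_0\le\delta$, then for all $\nu\ge1$,*

$$d(\xi^\nu)\le\frac{2d_0}{T_\nu},\qquad\Delta(\xi^\nu)\le\frac4{\omega T_\nu^2}\,\Delta(x^0). \tag{5.5}$$

*When $\hat c=0$, the two conditions on $x^0$ hold for every $x^0\in X$.*

**Proof.** We have $q<1$ because $\epsilon<\sqrt\sigma$. For $\nu\ge0$ define

$$s^\nu=y^\nu+y^{\nu-1},\qquad r^\nu=y^\nu-y^{\nu-1},\qquad a^\nu=\tfrac12(s^\nu+s^{\nu+1}).$$

By (4.2),

$$a^\nu=s^\nu+w^{\nu+1},\qquad s^{\nu+1}=s^\nu+2w^{\nu+1}=s^\nu+r^\nu+r^{\nu+1}. \tag{5.6}$$

Lemma 1 and (4.1) show that, for every $\hat x\in\hat X$,

$$(1-\sigma)\|w^{\nu+1}\|^2+\|Aa^\nu\|^2-\sigma\|a^\nu\|^2\le(1-\sigma)\|e^0\|^2, \tag{5.7}$$

$$|r^\nu|^2+\|As^\nu\|^2-\sigma\|s^\nu\|^2\le(1-\sigma)\|e^0\|^2. \tag{5.8}$$

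*Choice of the reference solution.* Each of the vectors $y^\nu,w^{\nu+1},s^\nu,r^\nu,a^\nu$ has the form $\kappa(v-\hat x)$, where $\kappa>0$ and $v$ do not depend on $\hat x$. For $r^\nu$ this uses $U_\nu>U_{\nu-1}$.

For such a vector, let $\|\cdot\|_{\min}$ and $|\cdot|_{\min}$ denote the minima of $\|\cdot\|$ and $|\cdot|$ over $\hat x\in\hat X$. Since $A\hat x$ is constant, both minima are attained at the projection of $v$ onto $\hat X$. We call this projection the *anchor* of the vector. Both minima are subadditive. Indeed, the average of two anchors, weighted by the corresponding $\kappa$'s, belongs to $\hat X$.

For $y^\nu$, $s^\nu$ and $a^\nu$, the point $v$ is a convex combination of iterates. Let $\hat x^0$ be the solution nearest to $x^0$. Theorem 1(a) gives $\|v-\hat x^0\|\le d_0$. Projection is nonexpansive, so the anchor also lies within $d_0$ of $\hat x^0$. Hence

$$\|e^0\|\le2d_0\quad\text{at the anchors of }y^\nu,\ s^\nu\text{ and }a^\nu. \tag{5.9}$$

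*Proof of (b).* By Theorem 1(a) and (c), all iterates lie in $F$. At the anchor of $a^\nu$, condition (5.1) gives $\|Aa^\nu\|^2\ge\sigma\|a^\nu\|^2$. Then (5.7) and (5.9) yield $\|w^{\nu+1}\|\le2d_0$. This is the first inequality of (5.5). The second follows because $\frac\omega2d^2\le\Delta\le\frac12d^2$ on $F$.

*Proof of (a).* If $d_0=0$, Theorem 1(a) leaves nothing to prove. Otherwise put $K=U_{\bar\nu}d_0\ge d_0$. Below, $C_1,C_2,\ldots$ depend only on $\sigma$ and $\omega$.

For $\nu\le\bar\nu$, Theorem 1(a) gives $\|\Pi y^\nu\|\le K$. For $\nu\ge\bar\nu$, Theorem 1(c) and (4.2) give $\Pi y^{\nu+1}=\Pi y^{\nu-1}$. So $\|\Pi y^\nu\|\le K$ for all $\nu$, and the vectors $\Pi s^\nu$ and $\Pi a^\nu$ have norms at most $2K$. By (5.2),

$$\|Av\|^2\ge\omega\|v\|^2-8K\|v\|\quad\text{for }v\in\{s^\nu,a^\nu\},\text{ at the anchor of }v. \tag{5.10}$$

Write $W_\nu=\|w^\nu\|_{\min}=T_\nu d(\xi^\nu)$ and $\alpha_\nu=\|s^\nu\|_{\min}$. From (5.7), (5.9) and (5.10),

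$$(1-\sigma)W_{\nu+1}^2\le4K^2+8K\|a^\nu\|_{\min}+(\sigma-\omega)\|a^\nu\|_{\min}^2. \tag{5.11}$$

Suppose first that $\sigma\le\omega$. By (5.6), $\|a^\nu\|_{\min}\le\alpha_\nu+W_{\nu+1}$. So (5.11) gives

$$W_{\nu+1}\le C_1\sqrt{K(K+\alpha_\nu)} .$$

Also $\alpha_{\nu+1}\le\alpha_\nu+2W_{\nu+1}$, whence

$$\sqrt{K+\alpha_{\nu+1}}\le\sqrt{K+\alpha_\nu}+C_1\sqrt K .$$

Since $\alpha_0\le K$, we obtain $W_\nu\le C_2\nu K$.

Suppose now that $\sigma>\omega$, and take the anchor of $s^\nu$. From (5.8) and (5.9),

$$(1-\sigma)\|s^\nu\|^2=|s^\nu|^2+\|As^\nu\|^2-\sigma\|s^\nu\|^2\le|s^\nu|^2+4K^2. \tag{5.12}$$

The definition of $\epsilon$ gives the identity

$$\sigma\|v\|^2-\|Av\|^2=\epsilon^2|v|^2+(1-\epsilon^2)\big(\omega\|v\|^2-\|Av\|^2\big).$$

Combining it with (5.8), (5.10) and (5.12), we get

$$|r^\nu|^2\le4K^2+\epsilon^2|s^\nu|^2+8K\|s^\nu\|\le\big(\epsilon|s^\nu|+C_3K\big)^2 .$$

Thus $|r^\nu|_{\min}\le\epsilon|s^\nu|_{\min}+C_3K$ for every $\nu$. The last equation of (5.6) now implies

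$$(1-\epsilon)|s^{\nu+1}|_{\min}\le(1+\epsilon)|s^\nu|_{\min}+2C_3K .$$

With $\beta=(1+\epsilon)/(1-\epsilon)>1$, it follows that $|s^\nu|_{\min}\le C_4K\beta^\nu$. By (5.12), a bound of the same form holds for $\alpha_\nu$, and hence for $\|a^\nu\|_{\min}\le\frac12(\alpha_\nu+\alpha_{\nu+1})$. Then (5.11) gives $W_\nu\le C_5K\beta^\nu$.

Setting $\beta=1$ in the first case, we have in both cases

$$W_\nu\le C_6\,\nu\beta^\nu K,\qquad\sqrt q=\beta e^{-\phi}. \tag{5.13}$$

Division by $T_\nu\ge\frac12e^{\nu\phi}$ proves the first inequality of (5.4). For $\nu>\bar\nu$ we have $\xi^\nu\in F$, so $\Delta(\xi^\nu)\le\frac12d(\xi^\nu)^2$. For $\nu\le\bar\nu$, Theorem 1(a) and (b) give $\Delta(\xi^\nu)\le d_0^2/\sqrt\sigma$. Enlarging $C$ proves the second inequality. ∎

Overestimating the growth constant never removes the advantage over [9]. For every $\sigma\ge\omega$,

$$\sqrt q=(1-\omega)\left(\frac{1+\epsilon}{1+\sqrt\sigma}\right)^2<1-\omega .$$

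The constant $C$ contains the factor $U_{\bar\nu}^2$, which amounts to a delay of $\bar\nu$ sweeps. We have not tried to optimize $\bar\nu$. Part (b) involves no delay, and its hypotheses pass from $x^0$ to $\xi^\nu$. It can therefore be applied to consecutive blocks of iterations.

We turn to convergence of the whole sequence.

**Theorem 3.** *Under the assumptions of Theorem 2(a), the points $\xi^\nu$ converge to a solution $x^\infty$ of (1.2). For a constant $C$ depending only on $\sigma$, $\omega$ and $\bar\nu$,*

$$\|\xi^\nu-x^\infty\|\le C\nu^2q^{\nu/2}d_0,\qquad\nu\ge1 .$$

**Proof.** By (4.2) and subadditivity, $\|y^\nu\|_{\min}\le d_0+2\sum_{k=1}^\nu W_k$. With (5.13), this gives $d(x^\nu)\le C\nu^2q^{\nu/2}d_0$ for $\nu\ge1$.

At the anchor of $y^{\nu-1}$ we have

$$\|y^\nu-Sy^{\nu-1}\|^2+\|y^{\nu-1}\|^2-\|Sy^{\nu-1}\|^2=E_\nu\le4d_0^2 .$$

Hence $\|y^\nu\|\le2d_0+2t\|y^{\nu-1}\|$. Since $tU_{\nu-1}\le U_\nu$,

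$$\|x^\nu-x^{\nu-1}\|\le\frac{2d_0}{U_\nu}+3\,d(x^{\nu-1}).$$

Summing the tails, we see that $x^\nu$ converges at the stated rate to a point $x^\infty\in\hat X$. The same holds for $\xi^{\nu+1}=x^{\nu-1}+(x^{\nu+1}-x^{\nu-1})/\tau_\nu$, because $\tau_\nu\ge\sqrt\sigma$. ∎

## 6. Implementation

The method of [9] requires no knowledge of $\lambda$. We now obtain the ratio (1.3) under the same condition. Testing a guessed growth constant at restarts is an established idea [5]. To keep the exact ratio, we use a grid of guesses that becomes finer as the restarts become rarer.

**Residuals**

Let $G(x)$ be the ordinary Jacobi step, with components $[x_j-\bar c_j(x)/(\rho D_j)]_{l_j}^{u_j}$. Put $R(x)=\|x-G(x)\|$, measured in normalized variables.

For $x\in X$, let $e=x-\hat x$ and $e'=G(x)-\hat x$. The projection gives

$$\|e'\|^2+g(G(x))\le\langle e',(I-H)e\rangle\le\tfrac12\big(|e'|^2+|e|^2\big).$$

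This is equivalent to

$$\|G(x)-\hat x\|^2+2\Delta(G(x))\le\|x-\hat x\|^2-\|A(x-\hat x)\|^2. \tag{6.1}$$

For $x\in F$, it follows that $d(G(x))\le\sqrt{1-\omega}\,d(x)$. By the triangle inequality,

$$\frac\omega2\,d(x)\le R(x)\le2\,d(x)\qquad(x\in F). \tag{6.2}$$

As in Theorem 1(c), $d(x)\le\delta$ implies $G(x)\in F$.

**Cycles and stages**

A *cycle* of length $i$ with parameter $\sigma$ starts from a point $x$. It makes $i$ iterations of the Leapfrog Jacobi Method and ends at $x^+=G(\xi^i)$. Including the evaluation of $R(x^+)$, it takes $i+2$ sweeps and one global summation. The cycle is *successful* if

$$R(x^+)\le\frac8{\sigma T_i}\,R(x),$$

where $T_i$ is computed for that value of $\sigma$. The next cycle starts from $x^+$ in either case.

After evaluating $R(x^0)$, the *restarted method* performs the following stages, for $i=2,3,\ldots$

1. Set $k=i-1$.
2. Carry out $i^2$ cycles of length $i$, with $\sigma=(k/i)^2$. After each unsuccessful cycle, replace $k$ by $\max(1,k-1)$.

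**Theorem 4.** *Let $\omega$ be any growth constant, for instance $\lambda/\theta$. Let $x$ be the end point of the last cycle completed within $\nu$ sweeps of the restarted method. Then*

$$\Delta(x)\le e^{C\nu^{3/4}}\left(\frac{1-\sqrt\omega}{1+\sqrt\omega}\right)^{2\nu}d_0^2,$$

*where $C$ depends only on $\omega$ and $d_0/\delta$.*

**Proof.** By Theorem 1(a) and (6.1), every cycle satisfies

$$d(x^+)^2+2\Delta(x^+)\le d(x)^2 .$$

So the distances do not increase, and the gaps at the end points sum to at most $d_0^2/2$.

By (5.2), $\omega d^2\le2\Delta+4d\Delta/\delta$ on $X$. Hence $d>\delta$ implies $\Delta>\omega\delta^2/6$, and at most $3d_0^2/(\omega\delta^2)$ cycles end with $d>\delta$. A cycle that starts with $d\le\delta$ ends in $F$. Consequently, there is $i_0\ge2/\sqrt\omega$, depending only on $\omega$ and $d_0/\delta$, such that every cycle of a stage $i\ge i_0$ starts in $F$ with $d\le\delta$.

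Fix such a stage and put $k_i=\lfloor i\sqrt\omega\rfloor$, so that $1\le k_i\le i-1$. If $k=k_i$, then $\sigma\le\omega$. Theorem 2(b) and (6.2) give

$$R(x^+)\le2\,d(\xi^i)\le\frac{4\,d(x)}{T_i}\le\frac{8R(x)}{\omega T_i},$$

so the cycle succeeds. Thus $k\ge k_i$ throughout the stage, and at most $i$ cycles fail. By (6.2), a failed cycle multiplies $R$ by at most $4/\omega$.

Let $\phi_\omega$ be the value of $\phi$ at $\sigma=\omega$. Throughout the stage, $\sqrt\sigma\ge\sqrt\omega-1/i\ge\sqrt\omega/2$. The function $\phi$ increases with $\sqrt\sigma$, with derivative $2/(1-\sigma)$. Therefore

$$\phi\ge\phi_\omega-\frac2{(1-\omega)\,i}.$$

So a successful cycle multiplies $R$ by at most $C_1e^{-i\phi_\omega}$, where $C_1$ depends only on $\omega$. It follows that the first $L\le i^2$ cycles of the stage multiply $R$ by at most

$$\exp\big(-L(i+2)\phi_\omega+C_2i^2\big),$$

where $C_2$ depends only on $\omega$.

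Stage $i$ takes more than $i^3$ sweeps. Within $\nu$ sweeps only $O(\nu^{1/4})$ stages begin, so the terms $C_2i^2$ sum to $O(\nu^{3/4})$. The unfinished cycle takes $O(\nu^{1/4})$ sweeps. The stages before $i_0$ take a bounded number of sweeps, and they leave $R\le2d_0$. Hence

$$R(x)\le d_0\exp\big(-\nu\phi_\omega+O(\nu^{3/4})\big).$$

In the stages $i\ge i_0$, the assertion follows from $\Delta\le\frac12d^2\le2R^2/\omega^2$. In the earlier stages it follows from $\Delta\le d_0^2/2$. ∎

The restarted method does not use $\omega$. Theorem 4 therefore holds for every growth constant of the given instance, and these may be much larger than $\lambda/\theta$.

## 7. Lower bound and comparisons

### 7.1 The lower bound

A *sweep* multiplies any number of available vectors by $A$, and then any number of available vectors by $A^T$. A *sweep method* forms its vectors from $b$, $c$, $\pi$ and $x^0$ by sweeps, linear combinations, multiplications by diagonal matrices and projections onto $X$. The scalars and diagonal matrices may depend on the data and the history in any way. This class covers column-wise stepsizes, line searches, conjugate gradients and the methods above.

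The following proof uses Nesterov's chain construction [13, Section 2.1.4]. We arrange it so that the sparsity parameter $\theta$ is tight. Note that $\lambda/\theta\le1/N$ whenever all rows have $N$ nonzeros.

**Theorem 5.** *Let $N\ge2$ be even, $0<\omega<1/N$ and $\nu\ge1$, and put $q=(1-\sqrt\omega)^2/(1+\sqrt\omega)^2$. There is an instance of (1.2) with exactly $N$ nonzeros in every row, $\lambda/\theta=\omega$, $\hat c=0$ and $d_0>0$, with the following property. Every point $x\in X$ formed by a sweep method within $\nu$ sweeps satisfies*

$$d(x)\ge q^{(\nu+1)/2}d_0,\qquad\Delta(x)\ge\omega\,q^{\nu+1}\Delta(x^0).$$

**Proof.** Arrange the variables in $L\ge3$ layers of $M\ge N$ variables each, with the layers indexed cyclically. The matrix has two kinds of rows.

1. For each $N$-subset of a layer, there is a row with entries $\alpha$ on that subset.
2. For each pair of $(N/2)$-subsets of layers $k$ and $k+1$, there is a row with entries $\alpha'$ on the first subset and $-\alpha'$ on the second.

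Choose $\alpha,\alpha'>0$ so that the two kinds contribute $\omega/N$ and $(1-\omega)/N$, respectively, to every $\|A_j\|^2$. Then $D=I$ and $\theta=1$.

On vectors with a constant value $v_k$ in each layer $k$, the matrix $H=A^TA$ acts by

$$(Hv)_k=\omega v_k+\frac{1-\omega}4\,(2v_k-v_{k-1}-v_{k+1}). \tag{7.1}$$

Its least eigenvalue on this invariant subspace is $\omega$.

The diagonal entries of $H$ equal $1/N$, and the other entries depend only on the layers involved. Let $h$ be the off-diagonal entry within a layer. Then

$$(M-1)h\le\sum_s\sum_i|a_{ij}a_{is}|=N\|A_j\|^2=1 .$$

On vectors with zero sum in every layer, $H$ acts as multiplication by $1/N-h$. This is at least $\omega$ for large $M$. Hence the least eigenvalue of $H$ is $\omega$, and interlacing gives $\lambda=\omega$.

Take $\phi$ for $\sigma=\omega$, so that $q=e^{-2\phi}$. Let $\hat x$ have the value $\cosh((L/2-k)\phi)$ on layer $k$, for $0\le k<L$. By (7.1), the vector $c=-H\hat x$ is supported on layer 0. Take $\rho=1$, $b=\pi=0$, $x^0=0$, and any box containing $0$ and $\hat x$. Then $\hat x$ is the unique solution and $\hat c=0$.

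Each sweep extends the support of the available vectors by at most one layer in each direction. The other operations do not extend it. So $x$ vanishes on all layers at cyclic distance greater than $\nu$ from layer 0. As $L\to\infty$, the share of these layers in $\|\hat x\|^2$ tends to

$$\frac{2\sum_{k>\nu}q^k}{1+2\sum_{k\ge1}q^k}=\frac{2q^{\nu+1}}{1+q}>q^{\nu+1}.$$

For large $L$ this proves the first inequality. The second follows from $\frac\omega2d^2\le\Delta\le\frac12d^2$. ∎

Since $\hat c=0$ in these instances, the constants of Theorems 2 and 4 are the same for all of them. For each fixed $\lambda/\theta<1/2$, therefore, (1.3) is the smallest ratio that a sweep method can guarantee with constants independent of the dimensions. The instance grows with $\nu$, so the theorem does not exclude finite termination on a fixed problem.

### 7.2 Comparison with other methods

Linear convergence for problems such as (1.2) goes back to the error-bound theory of Luo and Tseng [11]. The table lists guaranteed exponents per sweep, to leading order as $\omega=\lambda/\theta\to0$. They refer to the gap, except for Prox-ITEM, where they refer to the squared distance. The three middle methods apply to general composite convex objectives. We credit them with the constant $\omega$, as though the face $F$ were known.

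| Method | Additional assumption on (1.2) | Exponent |
|---|---|---|
| Regularized Jacobi [9] | none | at most $\frac43\omega$ |
| Restarted fast gradient [12] | none | $\sqrt\omega/e$ |
| Inertial method [1, Corollary 1] | none | $\frac12\sqrt\omega$ |
| Prox-ITEM [15] | strong convexity | $2\sqrt\omega$ |
| Theorems 2 and 4 | none | $4\sqrt\omega$ |

The exponent of Prox-ITEM is optimal for general smooth strongly convex functions. We can exceed it because Lemma 1 uses the quadratic form of $\Lambda$ exactly.

Our constants depend on $\delta$. Gladin and Ibodova [6] show that such dependence is unavoidable for cyclic coordinate descent. The method of Cole, Hertrich, Tao and Végh [3] for (1.1) avoids it, at the price of polynomial factors in the dimensions and a cubed logarithm of the accuracy. We make no claim of uniformity in $\delta$.

## 8. Conclusions

Starting the under-relaxed step from the last but one iterate gives the Regularized Jacobi Method the Chebyshev ratio (1.3). Each iteration remains parallel over rows and columns. Bounds, rank deficiency, multiple solutions and failure of strict complementarity do not change the ratio. It can also be reached without knowing $\lambda$, at the cost of a subexponential factor.

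Among sweep methods with dimension-independent estimates, the ratio cannot be lowered for $\lambda/\theta<1/2$, even with two nonzeros per row. We leave open whether the same ratio is attainable with constants that are also independent of the smallest nonzero optimal reduced cost.
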